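\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Ein}{Ein}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Osc}{\mathcal{O}}

\begin{document}

\title{How Accurate Can the Formula for the Largest Shapley Value Be?\\ Random Weights and Dickman's Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Filmus, Oren and Soundararajan gave a quota-independent formula for the expected Shapley value of the largest agent in a weighted voting game with $n$ i.i.d.\ weights. Its error is $O(\xi^{n^{1/4}})$ for some $\xi<1$, uniformly over quotas between $n^{1/4}$ and a fixed fraction of the expected total weight.

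We determine how small this error can be. For every weight distribution with mean $\mu$ and an exponentially decaying, piecewise monotone density, the worst error over these quotas is at least $(\log n)^{-(e^\gamma+o(1))n^{1/4}/\mu}$ for infinitely many $n$, where $\gamma$ is Euler's constant. The same bound holds for any other quota-independent formula. The constant $e^\gamma$ is optimal. Up to scaling, exactly one such distribution satisfies the matching upper bound for all large $n$: the one whose tail is Dickman's function. For the bounded distributions in this class, and for the exponential distribution, we show that the original error term is optimal apart from the value of $\xi$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a weighted voting game each agent holds a weight, and a coalition wins when its total weight reaches a quota. Such games describe parliaments, councils of states and shareholder meetings. The influence of an agent is commonly measured by its Shapley value \citep{ss54}, the probability that it completes a winning coalition when the agents arrive in random order.

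For fixed weights, the Shapley value can depend erratically on the quota. \citet{fos16} showed that random weights remove almost all of this dependence. Suppose that the weights are $n$ independent samples from a sufficiently regular distribution with mean $\mu$. Then the expected Shapley value of the largest agent stays within $O(\xi^{n^{1/4}})$ of an explicit constant as the quota runs from $n^{1/4}$ to $(1-\epsilon)\mu n$.

Their proof treats the other weights as the steps of a renewal process, and gives no indication of whether the error term is real. Indeed, for the Poisson process the renewal theorem holds with no error at all. This leads to the question that we study: \emph{If we may choose the weight distribution, how nearly independent of the quota can the expected power of the largest agent be made?}

We show that the exponent $n^{1/4}$ can be improved to
\[
 (e^\gamma-o(1))\,\frac{n^{1/4}\log\log n}{\mu},
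\]
and that no distribution in the class allows a larger constant for all large $n$. The unique optimal distribution, up to scaling, has tail $\Pr[X>t]=\rho(t)$, where $\rho$ is Dickman's function from the theory of smooth numbers. We also compute the best constant for each individual distribution, and obtain the corresponding result when the lowest quota is a small fixed fraction of $\mu n$.

The obstruction comes from sorting. Conditioning on the largest weight truncates the other weights, and the renewal function of a truncated distribution must oscillate. The main difficulty is that the expected Shapley value averages over the truncation point, so the oscillations might cancel. Most of our work goes into ruling this out.

\paragraph{Structure of the paper} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:defs} fixes notation. Section~\ref{sec:main} states the main result, Theorem~\ref{thm:main}. We identify the optimal distribution in Section~\ref{sec:dickman}, and treat the uniform and exponential distributions in Section~\ref{sec:examples}. Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}, using a non-cancellation result (Proposition~\ref{pro:key}) whose proof occupies Section~\ref{sec:key}. Section~\ref{sec:conclusions} lists some open questions.

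\section{Related Work}\label{sec:related}

The closest work is that of \citet{fos16}, whose model and renewal representation we use. \citet{jt14} and \citet{bkssz20} study power when the weight vector is uniform on the simplex, and \citet{ofzb14} study the effect of the quota in other models of the weights. For deterministic games, \citet{neyman82} proved that Shapley values approach relative weights when all agents are small and the quota is not extreme, and \citet{kurz18} gives examples that limit the speed of this convergence. We know of no earlier lower bound on the error in the formula of Filmus, Oren and Soundararajan.

Exponential error terms in the renewal theorem are classical \citep{stone65}; see \citet{bcf17} for explicit upper bounds. Our answer is expressed through the harmonic renewal measure, studied by \citet{got82}. The identity that relates this measure to the zeros of a Laplace transform is an instance of the Poisson--Newton formula \citep{mp15}.

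The facts that we use about Dickman's function can be found in \citet[Chapter~III.5]{tenenbaum15}. The function also appears in renewal theory in a different role, as a scaling limit \citep{csz19}.

\section{Definitions}\label{sec:defs}

\paragraph{General notation} We write $\gamma$ for Euler's constant. The variable $X_{\le x}$ is $X$ conditioned on $X\le x$, and $X^n_{\max}$ is the maximum of $n$ independent copies of $X$. A number $\bar q\in(0,1)$ is fixed throughout. The letters $c,C$ denote positive constants that may change from line to line. These and all implied constants may depend on $X$, $\bar q$ and other fixed parameters.

\paragraph{Weighted voting games} Given weights $w_1\le\dots\le w_n$ and a quota $Q$, order the agents uniformly at random. The Shapley value $\varphi_i(Q)$ is the probability that the predecessors of agent $i$ have total weight in $[Q-w_i,Q)$.

We call a non-negative random variable $X$ \emph{admissible} if it has a density $f(t)\le Ce^{-\lambda t}$ for some $\lambda>0$, and $[0,\infty)$ is a finite union of intervals on which $f$ is monotone. This includes all distributions covered by \citet[Theorem~1]{fos16}. We put $\mu=\Ex[X]$. The weights are $n$ independent copies of $X$, sorted.

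\paragraph{Renewal processes} Let $S_k$ be the sum of $k$ independent copies of $X$. The \emph{harmonic renewal measure} of $X$ is $H(\cdot)=\sum_{k\ge1}\Pr[S_k\in\cdot\,]/k$. With $G(s)=1-\Ex[e^{-sX}]$, it satisfies
\begin{equation}\label{eq:harmonic}
 \int e^{-st}\,H(dt)=-\log G(s),\qquad \Re s>0 .
\end{equation}
Define
\[
 t_0=t_0(X)=\inf\{u>0 : H(dt)=dt/t \text{ on } (u,\infty)\},
\]
with $t_0=\infty$ and $1/t_0=0$ if the set is empty. Since $\Pr[S_k\le t]\le (Ct)^k/k!$, the measure $H$ is finite on bounded sets, and so $t_0>0$.

\paragraph{Truncations} For $0<v<1$, let $x(v)$ be the least $x$ with $\Pr[X>x]=v$. Let $\mu_v$ be the mean of $X_{\le x(v)}$, let $S_k^v$ be the sum of $k$ independent copies of it, and let $H_v$ be its harmonic renewal measure. Put $U_v(t)=\sum_{k\ge0}\Pr[S^v_k<t]$ and
\begin{align*}
 r_v(t)&=\frac{1}{1-v}\Big(U_v(t)-U_v(t-x(v))-\frac{x(v)}{\mu_v}\Big),\\
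 G_v(s)&=\int_v^1\big(1-e^{-sx(u)}\big)\,du=(1-v)\big(1-\Ex[e^{-sX_{\le x(v)}}]\big).
\end{align*}
The function $G_v$ is entire. Its zeros other than $s=0$ are called \emph{nontrivial}. Summing a geometric series gives
\begin{equation}\label{eq:laplace}
 \int_0^\infty e^{-st}r_v(t)\,dt=\frac{1-e^{-sx(v)}}{sG_v(s)}-\frac{x(v)}{(1-v)\mu_v s},\qquad \Re s>0 .
\end{equation}
The poles of the two terms at $s=0$ cancel.

\section{Main result and applications}\label{sec:main}

The error in the formula of \citet{fos16} is
\[
 \Delta_n(Q)=\Ex[\varphi_n(Q)]-\frac1n\Ex_{x\sim X^n_{\max}}\Big[\frac{x}{\Ex[X_{\le x}]}\Big].
\]
We measure both the worst error and the actual dependence on the quota:
\[
 \Err_n(T)=\sup_{T\le Q\le\bar q\mu n}|\Delta_n(Q)|,\qquad
 \Osc_n(T)=\sup_{T\le Q,Q'\le\bar q\mu n}\big|\Ex[\varphi_n(Q)]-\Ex[\varphi_n(Q')]\big| .
\]
Their theorem states that $\Err_n(n^{1/4})=O(\xi^{n^{1/4}})$ for some $\xi<1$.\footnote{The upper end of the range of quotas is printed there without the factor $n$, which is present in the proof.} Every quota-independent formula has worst error at least $\Osc_n(T)/2$ on $[T,\bar q\mu n]$. In particular, $\Osc_n(T)\le2\Err_n(T)$.

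\begin{theorem}\label{thm:main}
Let $X$ be admissible and let $0<\theta<1$. Then
\[
 \liminf_{n\to\infty}\frac{-\log\Err_n(n^\theta)}{n^\theta\log\log n}=\frac1{t_0},
 \qquad
 \liminf_{q\to0}\,\liminf_{n\to\infty}\frac{-\log\Err_n(q\mu n)}{q\mu n\log\log(1/q)}=\frac1{t_0}.
\]
Both identities also hold with $\Osc_n$ in place of $\Err_n$.
\end{theorem}

The best distribution of a given mean is therefore the one that minimizes $t_0$. Dickman's function is the continuous function with $\rho(t)=1$ on $[0,1]$ and $t\rho'(t)=-\rho(t-1)$ for $t>1$. We say that $X$ has a \emph{Dickman tail} if $\Pr[X>t]=\rho(t/u)$ for some $u>0$ and all $t\ge0$.

\begin{theorem}\label{thm:dickman}
Every admissible $X$ satisfies $t_0\ge e^{-\gamma}\mu$. Distributions with a Dickman tail are admissible, and they are precisely the ones for which equality holds.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $X$ be admissible and let $0<\theta<1$. For every $\epsilon>0$ there are infinitely many $n$ with
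\[
 \Err_n(n^\theta)\ge\tfrac12\Osc_n(n^\theta)\ge(\log n)^{-(e^\gamma+\epsilon)n^\theta/\mu}.
\]
The bound $\Err_n(n^\theta)\le(\log n)^{-(e^\gamma-o(1))n^\theta/\mu}$ holds as $n\to\infty$ if and only if $X$ has a Dickman tail.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:dickman}, the first limit in Theorem~\ref{thm:main} is at most $e^\gamma/\mu$, with equality exactly for Dickman tails.
\end{proof}

\section{The Dickman Distribution}\label{sec:dickman}

We use the entire function $\Ein(z)=\int_0^1(1-e^{-zy})\,dy/y$ and the exponential integral
\[
 E_1(z)=\int_1^\infty e^{-zt}\,\frac{dt}{t}=\Ein(z)-\log z-\gamma,\qquad z>0 .
\]
It is classical that $\rho$ is positive and non-increasing, that $\rho(t)\le1/\Gamma(t+1)$, and that
\begin{equation}\label{eq:rho}
 s\int_0^\infty e^{-st}\rho(t)\,dt=e^{-E_1(s)},\qquad s>0
\end{equation}
\citep[Chapter~III.5]{tenenbaum15}.

\begin{proof}[Proof of Theorem~\ref{thm:dickman}]
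We may assume $t_0<\infty$. Then \eqref{eq:harmonic} gives, for $s>0$,
\begin{equation}\label{eq:G}
\begin{aligned}
 G(s)&=\exp\Big(-E_1(t_0s)-\int_0^{t_0}e^{-st}H(dt)\Big)\\
 &=t_0s\exp\Big(\gamma-\Ein(t_0s)-\int_0^{t_0}e^{-st}H(dt)\Big).
\end{aligned}
\end{equation}
Dividing by $s$ and letting $s\to0$, we obtain
\[
 t_0=e^{-\gamma}\mu\, e^{H([0,t_0])}\ge e^{-\gamma}\mu .
\]
Equality forces $G(s)=e^{-E_1(t_0s)}$. Since $G(s)=s\int_0^\infty e^{-st}\Pr[X>t]\,dt$, formula \eqref{eq:rho} then shows that $\Pr[X>t]=\rho(t/t_0)$.

Conversely, suppose that $\Pr[X>t]=\rho(t)$; the general case follows by scaling. The density vanishes on $[0,1]$. On $(1,\infty)$ it equals $\rho(t-1)/t$, which is decreasing and decays faster than any exponential. So $X$ is admissible. By \eqref{eq:harmonic} and \eqref{eq:rho}, the measure $H$ is $dt/t$ restricted to $(1,\infty)$. Hence $t_0=1$, $H([0,t_0])=0$ and $\mu=e^\gamma$.
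\end{proof}

This density is piecewise differentiable and supported away from $0$, so it also satisfies the additional hypotheses of \citet{fos16}.

\section{The Uniform and Exponential Distributions}\label{sec:examples}

For the two examples treated by \citet{fos16}, the exponent cannot be improved by any unbounded factor. The proof uses tools from Section~\ref{sec:proof}, none of which depends on the present section.

\begin{theorem}\label{thm:examples}
Let $0<\theta<1$.
\begin{itemize}
\item If $X$ is admissible and bounded, or if $X=\Exp(1)$, then $\Err_n(n^\theta)\le e^{-cn^\theta}$ for all large $n$, and $\Osc_n(n^\theta)\ge e^{-Cn^\theta}$ for infinitely many $n$.
\item Let $X=U(0,1)$, and let $-\sigma_1\pm i\tau_1\approx-2.089\pm7.461i$ be the rightmost nonzero roots of $e^{-s}=1-s$. If $Q\to\infty$ and $Q=o(n)$, then
\[
 \Delta_n(Q)=\frac2n e^{-\sigma_1Q}\big(\cos(\tau_1Q)+o(1)\big).
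\]
\end{itemize}
\end{theorem}

\begin{proof}
The upper bound in the first item follows from Lemma~\ref{lem:upper}. The lower bound follows from \eqref{eq:polyscale} with $A=0$, once we know that the function $m(v)$ of Section~\ref{sec:lower} is bounded below as $v\to0$. For bounded $X$ this is Lemma~\ref{lem:zeros}. For $X=\Exp(1)$ and $x=x(v)$ we have
\[
 \frac1xG_v\Big(-1+\frac zx\Big)=\frac{1-v}{x}-\frac{1-e^{-z}}{z}.
\]
Hurwitz's theorem at $z=2\pi i$ gives a zero of $G_v$ that tends to $-1$, which suffices.

Now let $X=U(0,1)$. Define $r_0$ as in Section~\ref{sec:defs}, with $x(0)=1$. By scaling, $r_v(Q)=r_0(Q/(1-v))/(1-v)$. The nontrivial zeros of $G$ are the nonzero roots of $e^{-s}=1-s$, and the transform \eqref{eq:laplace} of $r_0$ has residue $1$ at each of them. A root $-\sigma+i\tau$ satisfies $\tau^2=e^{2\sigma}-(1+\sigma)^2$, so just one conjugate pair is rightmost. Moving the contour in \eqref{eq:inversion} past this pair gives
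\[
 r_0(t)=2e^{-\sigma_1t}\cos(\tau_1t)+O(e^{-\sigma_2t})\quad\text{for some }\sigma_2>\sigma_1 .
\]
For fixed $s$ with $\Re s<0$ and $Q=o(n)$, the substitution $v=u/n$ and dominated convergence give
\[
 \int_0^{v_*}(1-v)^{n-1}e^{sQ/(1-v)}\,dv=\frac{e^{sQ}}n(1+o(1)).
\]
Lemma~\ref{lem:mixture} completes the proof.
\end{proof}

\section{Proving Theorem~\ref{thm:main}}\label{sec:proof}

From now on $X$ is admissible. We first express $\Delta_n$ as an average of the renewal errors $r_v$.

\begin{lemma}\label{lem:basic}
There are $0<\beta\le\lambda/6$ and $0<v_*\le1/2$ such that $\mu_{v_*}>\bar q\mu$ and the following hold on $(0,v_*]$.
\begin{enumerate}
\item[(i)] The function $x(v)$ is continuous, is convex or concave, and satisfies $c\le x(v)\le\lambda^{-1}\log(1/v)+C$.
\item[(ii)] In the half-plane $\Re s\ge-2\beta$, the only zero of $G_v$ is a simple zero at $0$, and $|G_v(s)|\ge c$ when $|s|\ge\beta$.
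\end{enumerate}
\end{lemma}

\begin{proof}
The density is positive and monotone on a final interval of the support. On this interval the tail of $X$ is strictly decreasing and convex or concave, and the same holds for its inverse. The bounds in (i) are immediate.

The function $G$ is analytic for $\Re s>-\lambda$. Its only zero in $\Re s\ge0$ is a simple zero at $0$. By the Riemann--Lebesgue lemma, $G(s)\to1$ as $|s|\to\infty$ in $\Re s\ge-\lambda/2$. So we can choose $\beta$ such that $G$ has no other zero in $\Re s\ge-3\beta$. Since $G_v\to G$ uniformly on this half-plane as $v\to0$, Rouch\'e's theorem gives (ii). Finally, $\mu_v\to\mu$.
\end{proof}

\begin{lemma}\label{lem:mixture}
For $v\le v_*$ and $t>0$ we have $|r_v(t)|\le Cx(v)$. For $0<Q\le\bar q\mu n$,
\[
 \Delta_n(Q)=\int_0^{v_*}(1-v)^nr_v(Q)\,dv+O(e^{-cn}).
\]
\end{lemma}

\begin{proof}
For $v\le v_*$, the sum $S_k^v$ stochastically dominates $S_k^{v_*}$. The renewal property therefore gives $0\le U_v(t)-U_v(t-x(v))\le U_{v_*}(x(v))\le Cx(v)$, which proves the first claim.

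The largest weight is distributed as $x(v)$, where $v$ has density $n(1-v)^{n-1}$. As in \citet[Lemma~1]{fos16}, conditioning on this weight and on its position gives
\[
 \Delta_n(Q)=\int_0^1(1-v)^{n-1}\Big(\sum_{k=0}^{n-1}\Pr[Q-x(v)\le S_k^v<Q]-\frac{x(v)}{\mu_v}\Big)\,dv .
\]
The ratio $x(v)/\mu_v$ is bounded for $v>v_*$. This needs checking only if $x(v)\to0$ as $v\to1$. In that case $f$ is bounded and monotone near $0$, so the ratio is at most $2+o(1)$. Thus the range $v>v_*$ contributes $O(e^{-cn})$.

For $v\le v_*$, extending the sum to all $k$ changes it by at most $\sum_{k\ge n}\Pr[S_k^{v_*}<\bar q\mu k]$. This is $O(e^{-cn})$ by Hoeffding's inequality.
\end{proof}

\subsection{The upper bound}

\begin{lemma}\label{lem:upper}
For $0<T\le\bar q\mu n$ we have $\Err_n(T)=O(e^{-cT})$. If $0<A<1/t_0$, the ratio $N=n/T$ is large enough, and $T\ge(\log N)^3$, then
\[
 \Err_n(T)\le e^T(\log N)^{-AT}.
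\]
\end{lemma}

\begin{proof}
Let $v\le v_*$ and $\sigma\ge\beta$. Suppose that $G_v$ has no nontrivial zero in $\Re s\ge-\sigma$, and that $|G_v|\ge g$ on the line $\Re s=-\sigma$. Write $x=x(v)$. Separate the term $k=0$ of $U_v$, invert \eqref{eq:laplace}, and move the contour past $0$. This gives
\begin{equation}\label{eq:inversion}
 r_v(Q)=\frac{\mathbf 1_{Q\le x}}{1-v}+\frac1{2\pi i}\int_{\Re s=-\sigma}\frac{e^{Qs}(1-e^{-sx})\Ex[e^{-sX_{\le x}}]}{sG_v(s)}\,ds .
\end{equation}
Since $f$ is bounded, Cauchy--Schwarz and Plancherel's theorem show that the integral converges absolutely and that
\begin{equation}\label{eq:rbound}
 |r_v(Q)|\le Ce^{-\sigma Q}e^{\sigma x(v)}\big(1+g^{-1}\Ex[e^{2\sigma X}]^{1/2}\big).
\end{equation}
Note that $\int_0^1e^{\sigma x(v)}dv=\Ex[e^{\sigma X}]$. Taking $\sigma=\beta$ and applying Lemma~\ref{lem:mixture} proves the first claim.

For the second claim we have $t_0<\infty$, so \eqref{eq:G} extends $G$ to an entire function. The Laplace transform of a positive measure is singular at its abscissa of convergence \citep[Chapter~II]{widder41}. Hence $X$ has all exponential moments.

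Let $\sigma\ge1$ and $-\sigma\le\Re s\le0$. The exponent in the second line of \eqref{eq:G} differs from its value at $i\Im s$ by $O(e^{\sigma t_0})$. Also $|G(i\tau)/\tau|$ is of exact order $1/(1+|\tau|)$ for real $\tau$. Therefore
\begin{equation}\label{eq:Gsize}
 |G(s)|=\min(|s|,1)\exp\big(O(e^{\sigma t_0})\big),\qquad \Ex[e^{\sigma X}]=\exp\big(O(e^{\sigma t_0})\big).
\end{equation}
In the same strip, $|1-e^{-sX}|\le2\min(|s|,1)e^{(\sigma+1)X}$. H\"older's inequality gives
\[
 |G(s)-G_v(s)|\le2\min(|s|,1)\,v^{1/(\sigma+2)}\Ex[e^{(\sigma+2)X}].
\]

Take $\sigma=A\log\log N$. Then $e^{\sigma t_0}=(\log N)^{At_0}=o(\sigma^{-1}\log N)$. So for $v\le N^{-1/2}$ we have $|G-G_v|\le|G|/2$ throughout the strip. By \eqref{eq:rbound} and \eqref{eq:Gsize}, these $v$ contribute at most $\exp(O(\log^2N)-\sigma Q)$ to the integral in Lemma~\ref{lem:mixture}. The remaining $v$ contribute $O(e^{-T\sqrt N})$. Since $T\ge(\log N)^3$, the claim follows.
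\end{proof}

\subsection{The lower bound}\label{sec:lower}

We need zeros of $G_v$ that lie neither far to the left nor far from the real axis. One function measures both requirements. For an integer $K\ge2$, put
\[
 P(s)=s-K\log(1-s/K),\qquad p(s)=\Re P(s).
\]
In the half-plane $\Re s\le0$ we have
\begin{equation}\label{eq:P}
 p(s)\le\Re s,\qquad \Re P'(s)\ge1,\qquad |P'(s)|\le2 .
\end{equation}
Let $m(v)$ be the maximum of $p(s)$ over the nontrivial zeros of $G_v$.

\begin{lemma}\label{lem:zeros}
Fix $K$ and $0<t_1<t_0$. As $v\to0$,
\[
 m(v)\ge-t_1^{-1}\log(1+x(v))-O(1).
\]
\end{lemma}

\begin{proof}
We have $|G_v(1)|\ge c$, and $|G_v(s)|\le2e^{rx(v)}$ for $|s-1|\le r$. By Jensen's formula this disc contains $O(1+rx(v))$ zeros. All zeros lie in $\Re s\le0$, so
\begin{equation}\label{eq:jensen}
 \sum_{G_v(s)=0}(1+|s|)^{-2}=O(1+x(v)),
\end{equation}
where zeros are counted with multiplicity.

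Differentiate $\log G_v$ twice, using Hadamard's factorization on the one hand and \eqref{eq:harmonic} for $X_{\le x(v)}$ on the other. This gives
\[
 \int t^2e^{-zt}H_v(dt)=\sum_{G_v(s)=0}\frac1{(z-s)^2}=\sum_{G_v(s)=0}\int_0^\infty te^{st}e^{-zt}\,dt,\qquad \Re z>0 .
\]
Let $\psi$ be smooth with compact support in $(t_1,\infty)$. Fourier inversion writes $\psi(t)/t$ as a rapidly convergent superposition of the functions $e^{-zt}$ with $\Re z=1$. Moving the term $s=0$ to the left-hand side, we obtain
\begin{equation}\label{eq:explicit}
 \int\psi(t)\big(tH_v(dt)-dt\big)=\sum_{s\text{ nontrivial}}\int\psi(t)e^{st}\,dt .
\end{equation}

Since $t_1<t_0$, we can fix $\psi$ with $\int\psi(t)(tH(dt)-dt)\ne0$. The law of $X_{\le x(v)}$ converges in total variation to that of $X$, and $\Pr[S_k^v\le t]\le(Ct)^k/k!$ uniformly in $v\le v_*$. So $H_v\to H$ on bounded sets, and the left-hand side of \eqref{eq:explicit} stays away from zero.

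Repeated integration by parts bounds each term on the right by $Ce^{t_1p(s)}(1+|s|)^{-2}$. By \eqref{eq:jensen}, we conclude that $(1+x(v))e^{t_1m(v)}\ge c$.
\end{proof}

Each nontrivial zero makes $r_v$ oscillate. The following proposition, proved in Section~\ref{sec:key}, says that the oscillation survives the average over $v$.

\begin{proposition}\label{pro:key}
Let $A\ge0$ and $K=100\lceil A+1\rceil$. Suppose that $m(v)\ge-A\log\log(1/v)-O(1)$ as $v\to0$. Then for every $\epsilon>0$ there are a constant $C$ and arbitrarily large $N$ with the following property. For every integer $T\ge(\log N)^3$, some $n\in[NT,(1+\epsilon)NT]$ satisfies
\[
 \Osc_n(T)\ge e^{-CT}(\log N)^{-(1+\epsilon)AT}.
\]
\end{proposition}

Apply the proposition with $T=\lceil((1+\epsilon)N)^{\theta/(1-\theta)}\rceil$. For large $N$, the resulting $n$ satisfies $n^\theta\le T\le(1+\epsilon)n^\theta$. Since $\Osc_n$ is non-increasing, the hypothesis of the proposition implies that
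\begin{equation}\label{eq:polyscale}
 \Osc_n(n^\theta)\ge e^{-Cn^\theta}(\log n)^{-(1+\epsilon)^2An^\theta}\quad\text{for infinitely many }n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:upper}, with $T=n^\theta$ and with $T=q\mu n$, shows that both limits for $\Err_n$ are at least $1/t_0$.

Now let $A>1/t_0$. Lemmas~\ref{lem:zeros} and~\ref{lem:basic}(i) verify the hypothesis of Proposition~\ref{pro:key}. By \eqref{eq:polyscale}, the first limit for $\Osc_n$ is at most $(1+\epsilon)^2A$.

For the second limit, take $N$ from the proposition and put $q=1/((1+\epsilon)\mu N)$. Every large integer $T$ then yields an $n$ with $q\mu n\le T\le(1+\epsilon)q\mu n$. Letting first $T$ and then $N$ tend to infinity shows that the second limit for $\Osc_n$ is also at most $(1+\epsilon)^2A$.

Finally, let $\epsilon\to0$ and $A\to1/t_0$, and use $\Osc_n\le2\Err_n$.
\end{proof}

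\section{Proving Proposition~\ref{pro:key}}\label{sec:key}

By Lemma~\ref{lem:mixture}, taking linear combinations over $n$ lets us integrate $r_v$ against polynomials in $v$. We will use a polynomial that concentrates in a window of relative width $1/T$. A zero $s$ contributes an oscillation of the form $e^{Ts}$, so we need a zero that moves by much less than $1/T$ across this window. We choose the zero by an extremal principle, and show that extremality forces it to move slowly.

Fix an integer $a\ge\max(2,9/\epsilon)$. Let $\eta>0$ be small, to be fixed at the end, and let $L$ be large in terms of $\eta$. Constants in this section do not depend on $\eta$, $L$ or $T$. The notation $o(1)$ refers to $L\to\infty$.

\subsection{Choosing a zero}

\begin{lemma}\label{lem:window}
There is $v_0\in[e^{-2L},e^{-L}]$ such that for all $v,v'\in[v_0L^{-A-2},v_0L^{A+2}]$,
\[
 |x(v')-x(v)|\le L^{1/100}|\log(v'/v)|\qquad\text{and}\qquad m(v)\le m(v_0)+\eta .
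\]
\end{lemma}

\begin{proof}
As $\log(1/v)$ runs over $[L,2L]$, the function $x(v)$ increases by $O(L)$. Hence on some block of length $(\log L)^3$ it increases by $O((\log L)^3)$. By convexity or concavity, its slope at $v$ is $O((\log L)^3/v)$ whenever $[v/2,2v]$ corresponds to points of this block.

Start at the middle of the block. If changing $v$ by a factor of at most $L^{A+2}$ can increase $m$ by more than $\eta$, make such a change, and repeat. On the block we have $-O(\log L)\le m\le0$. So the process stops after $O(\eta^{-1}\log L)$ steps, having changed $\log(1/v)$ by $o((\log L)^3)$. Its final point is the required $v_0$.
\end{proof}

Let $h$ be the integer nearest to $\log(1+1/a)/v_0$, and put
\[
 N=ah,\qquad y(v)=(1-v)^h,\qquad \kappa(v)=y(v)^a(1-y(v)),\qquad Z(s,v)=e^{P(s)}\kappa(v).
\]
This is the $N$ of the proposition. It satisfies $L-O(1)\le\log N\le2L+O(1)$, so $T\ge L^3/2$. The function $y^a(1-y)$ on $[0,1]$ has a unique, nondegenerate maximum at $a/(a+1)$, and $y(v_0)=a/(a+1)+o(1)$.

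Now maximize $|Z(s,v)|$ over all $v\le v_*$ and all nontrivial zeros $s$ of $G_v$. The choice $v=v_0$ shows that the supremum is at least $cL^{-A}$. On the other hand, $|Z(s,v)|\le\kappa(v)\le\min(Nv,e^{-Nv})$, which is at most $L^{-A-1}$ outside the interval
\[
 V=\big[L^{-A-1}/N,\ (A+1)(\log L)/N\big].
\]
This interval lies well inside the window of Lemma~\ref{lem:window}. By compactness, the maximum is attained at a pair $(s_1,v_1)$ with $v_1\in V$ and $\Re s_1<-2\beta$. Put
\[
 Z_1=Z(s_1,v_1),\qquad x_1=x(v_1),\qquad \ell(v)=\log|Z_1|-\log\kappa(v).
\]
Then $\ell(v)\ge-A\log L-C$ for all $v$, and $\ell(v)>0$ outside $V$. Extremality says that
\begin{equation}\label{eq:extremal}
 p(s)\le\ell(v)\ \text{ at every nontrivial zero of }G_v,\qquad p(s_1)=\ell(v_1).
\end{equation}

Define
\[
 b(v)=v\ell'(v)=\frac{hv}{1-v}\Big(a-\frac{y(v)}{1-y(v)}\Big).
\]
Differentiating once more and using $y(v)\le e^{-hv}$, we find that for $v\in V$ and $|u|\le1/2$,
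\begin{equation}\label{eq:taylor}
 b(v)=O(\log L),\qquad \ell(v(1+u))=\ell(v)+b(v)u+O(u^2).
\end{equation}
Lemma~\ref{lem:window} and extremality give $\kappa(v_1)\ge e^{-\eta}\kappa(v_0)$, so $y(v_1)=a/(a+1)+O(\sqrt\eta)$. Hence $c\le Nv_1\le C$, and
\begin{equation}\label{eq:slope}
 b(v)=O(\sqrt\eta)\qquad\text{for }|v/v_1-1|\le L^{-1/2}.
\end{equation}

\subsection{Extremal zeros move slowly}

For $\Re s<0$ define
\[
 R_v(s)=\frac{G_v(s)}{v(1-e^{-sx(v)})}.
\]
A simple zero of $G_v$ moves with velocity $1/R_v'(s)$ with respect to $\log v$, so we want $R_v$ to grow quickly away from its zeros. Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:line}
 |R_v(s)|\ge cv^{-5/6}\qquad\text{for }\Re s=-\beta,\ v\le v_* .
\end{equation}
For $v\in V$ this bound exceeds $e^{L/2}$.

We use Landau's theorem in the form proved by \citet{hempel79}: if $g$ is analytic and omits $0$ and $1$ in the disc of radius $r$ about $s$, then
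\begin{equation}\label{eq:landau}
 |g'(s)|\le\frac2r|g(s)|\big(\big|\log|g(s)|\big|+5\big).
\end{equation}

\begin{lemma}\label{lem:slow}
Put $\omega=L^{-1/10}$. Let $v\in V$ and $0<\delta\le1/L$. If $\Re s_0\le-\beta$ and $p(s_0)=\ell(v)+\delta$, then
\[
 |R_v(s_0)|\ge\frac{c\,\delta}{|b(v)|+\omega}.
\]
\end{lemma}

\begin{proof}
Write $R,\ell,b$ for $R_v,\ell(v),b(v)$, and put $M=|b|+\omega$. We work in the set
\[
 \mathcal D=\{s:\Re s\le-\beta/2,\ p(s)\ge\ell-1\}.
\]
On it $p(s)\ge-(A+1)\log L$. By the choice of $K$, this implies
\begin{equation}\label{eq:size}
 |\Re s|=O(\log L),\qquad |s|=O(L^{1/100}).
\end{equation}
For $s\in\mathcal D$ and real $u$ with $|u|\le\omega$, let
\[
 \zeta(u,s)=\int_0^u\frac{1-e^{-sx(v(1+u'))}}{1-e^{-sx(v)}}\,du' .
\]
By Lemma~\ref{lem:window} and \eqref{eq:size}, the integrand is $1+O(L^{1/50}|u'|)$, so $\zeta(u,s)=u+O(L^{1/50}u^2)$. The definition of $G_v$ gives
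\[
 G_{v(1+u)}(s)=v(1-e^{-sx(v)})\big(R(s)-\zeta(u,s)\big).
\]
Thus \eqref{eq:extremal} and \eqref{eq:taylor} show that for some constant $C_1\ge1$,
\begin{equation}\label{eq:omit}
 R(s)=\zeta(u,s)\quad\Longrightarrow\quad p(s)\le\ell+bu+C_1u^2 .
\end{equation}

\emph{A coarse bound.} We first claim that
\begin{equation}\label{eq:coarse}
 |R(s)|\ge\omega\qquad\text{if }\Re s\le-\beta\text{ and }p(s)\ge\ell+2C_1M\omega .
\end{equation}
Apply \eqref{eq:omit} with $u=0$ and $u=\omega$. It shows that the analytic function $g=R/\zeta(\omega,\cdot)$ omits $0$ and $1$ on
\[
 \Omega=\{s:\Re s<-\beta/2,\ p(s)>\ell+C_1M\omega\}.
\]
Let $s$ be as in \eqref{eq:coarse}, and put $t_*=-\beta-\Re s=O(\log L)$. By \eqref{eq:P}, for $0\le t\le t_*$ the set $\Omega$ contains the open disc about $s+t$ of radius
\[
 r(t)=\min\big((\omega^2+t)/2,\ \beta/2+t_*-t\big).
\]
By \eqref{eq:landau}, the derivative of $\log(5+\log^+|g(s+t)|)$ is at most $2/r(t)$ in absolute value. By \eqref{eq:line}, $\log|g(s+t_*)|\ge L/2$. Integrating over $t$ gives
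\[
 5+\log^+|g(s)|\ge\frac{cL\omega^8}{(\log L)^6}=\frac{cL^{1/5}}{(\log L)^6}.
\]
This tends to infinity, and $|\zeta(\omega,s)|\sim\omega$. So \eqref{eq:coarse} holds.

\emph{The fine bound.} Consider the compact set
\[
 \mathcal S=\{s\in\mathcal D:\Re s\le-\beta,\ |R(s)|\le\omega/2\}.
\]
If $s_0\notin\mathcal S$ we are done, since $\delta\le M\omega$. So assume $s_0\in\mathcal S$. By \eqref{eq:line}, $\mathcal S$ does not meet the line $\Re s=-\beta$.

For $s\in\mathcal S$ there is a unique $u(s)\in[-\omega,\omega]$ with $\Re\zeta(u(s),s)=\Re R(s)$, and it depends continuously on $s$. Put $d(s)=\Im\big(R(s)-\zeta(u(s),s)\big)$. Then
\begin{equation}\label{eq:ud}
 u(s)=\Re R+O\big(L^{1/50}(\Re R)^2\big),\qquad d(s)=\Im R+O\big(L^{1/50}(\Re R)^2\big).
\end{equation}
Choose a sign $\iota=\pm1$ with $\iota d(s_0)\ge0$, and let $\mathcal S'=\{s\in\mathcal S:\iota d(s)\ge0\}$. For a large constant $C_2$, consider the harmonic function
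\[
 \Psi=p-\ell-b\,\Re R-C_2M\Big(\frac{\Re(R^2)}\omega+\iota\,\Im R\Big).
\]
On $\mathcal S'$, formula \eqref{eq:ud} and $L^{1/50}=o(1/\omega)$ give $\iota\Im R\ge|\Im R|-(\Re R)^2/(2\omega)$. Also $|\Im R|\ge2(\Im R)^2/\omega$ there. Consequently
\[
 \Psi\le p-\ell-b\,\Re R-\frac{C_2M}{2\omega}|R|^2\qquad\text{on }\mathcal S'.
\]
Every boundary point of $\mathcal S'$ is of one of three kinds.
\begin{itemize}
\item If $p=\ell-1$, then $\Psi\le-1+|b|\omega<0$ by \eqref{eq:taylor}.
\item If $|R|=\omega/2$, then $\Psi\le(2C_1+1-C_2/8)M\omega$ by \eqref{eq:coarse}.
\item If $d=0$, then \eqref{eq:omit} and \eqref{eq:ud} give $p-\ell-b\,\Re R\le CM|R|^2/\omega$.
\end{itemize}
For large $C_2$ we get $\Psi\le0$ in all three cases. The maximum principle gives $\Psi(s_0)\le0$, and hence $\delta\le(1+2C_2)M|R(s_0)|$.
\end{proof}

\subsection{Detecting the zero}

We now construct one test function of the quota and one of $v$. The first is built from
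\[
 B(s)=\frac{e^{sx_1}G_{v_1}(s)}{s-s_1},
\]
which cancels all zeros of $G_{v_1}$ other than the chosen one. The numerator equals $\int e^{st}\nu(dt)$ for a signed measure $\nu$ on $[0,x_1]$ of total variation at most $2$. Since it vanishes at $s_1$,
\[
 B(s)=\int\nu(dt)\int_0^te^{st'}e^{s_1(t-t')}\,dt'=\int_0^{x_1}e^{st}B_0(t)\,dt\qquad\text{with }|B_0|\le2 .
\]
In particular $|B(s)|\le2x_1=O(L)$ for $\Re s\le0$.

Let $D=\lceil T/a\rceil$, and let $j$ range over the integers with $T\le j<T+D$. The function $e^{jP(s)}$ is the moment generating function of $j$ plus a Gamma variable of shape $Kj$ and rate $K$. Let $g_j$ be the corresponding density, and put $\chi_j=-g_j'*B_0$. Then
\begin{equation}\label{eq:chi}
 \int\chi_j(t)e^{st}\,dt=s\,e^{jP(s)}B(s).
\end{equation}
The function $\chi_j$ is supported on $[T,\infty)$ and has integral zero. The derivative $g_j'$ is $K$ times a difference of two shifted Gamma densities, of shapes $Kj-1$ and $Kj$. Hence $\int|\chi_j|=O(L)$, and the range $t>\bar q\mu NT$ contributes $O(e^{-cNT})$ to this integral.

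The test function of $v$ is a variant of Jackson's kernel. Let $T'$ be the odd number in $\{T,T+1\}$, and put
\[
 J(v)=\Big(\frac{\sin(T'\arcsin z)}{T'z}\Big)^4(1-z^2)^T,\qquad z=y(v)-y(v_1).
\]
Write $v=v_1(1+u)$. For $|u|\le L^{-1/2}$ we have $c|u|\le|z|\le|u|/2$. As $y$ is monotone, it follows that $J\ge0$ and
\begin{equation}\label{eq:J}
 J(v)\ge c\ \text{ if }|u|\le1/T,\qquad
 J(v)\le\begin{cases}C(1+T|u|)^{-4}&\text{if }|u|\le L^{-1/2},\\ e^{-cT/L}&\text{otherwise.}\end{cases}
\end{equation}

We will estimate the following quantity from above and from below:
\[
 I=\frac1D\sum_jZ_1^{-j}\int_0^{v_*}\kappa(v)^jJ(v)\int\chi_j(t)r_v(t)\,dt\,dv .
\]

\begin{lemma}\label{lem:Iupper}
Let $\Osc$ be the maximum of $\Osc_n(T)$ over $n\in[NT,(1+\epsilon)NT]$. Then
\[
 |I|\le e^{CT}L^{(1+\epsilon)AT}\big(\Osc+e^{-cNT}\big).
\]
\end{lemma}

\begin{proof}
Up to sign, $\sin(T'\arcsin z)$ is an odd Chebyshev polynomial. So $J$ is a polynomial in $y$ of degree at most $6T$, and the absolute values of its coefficients sum to $e^{O(T)}$. Hence $\kappa(v)^jJ(v)=\sum_nc_n(1-v)^n$, where $\sum|c_n|=e^{O(T)}$ and
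\[
 NT\le n\le h\big((a+1)j+6T\big)\le(1+\epsilon)NT .
\]
For each such $n$, Lemma~\ref{lem:mixture} gives
\[
 \int\chi_j(t)\int_0^{v_*}(1-v)^nr_v(t)\,dv\,dt=\int_T^{\bar q\mu NT}\chi_j(t)\Delta_n(t)\,dt+O(e^{-cNT}).
\]
Since $\int\chi_j=0$ and $\Delta_n(T)=O(1)$, we may replace $\Delta_n(t)$ by $\Delta_n(t)-\Delta_n(T)$ on the right. The expression is therefore $O(L\,\Osc+e^{-cNT})$. Finally, $|Z_1|\ge cL^{-A}$ and $j\le(1+\epsilon)T$.
\end{proof}

\begin{lemma}\label{lem:Ilower}
If $\eta$ is small enough and $L$ is large enough, then $|I|\ge cv_1/T$.
\end{lemma}

\begin{proof}
By Fourier inversion, $\int\chi_jr_v$ is $1/(2\pi i)$ times the integral of the product of \eqref{eq:laplace} and \eqref{eq:chi} along $\Re s=1$. Lemma~\ref{lem:basic} allows us to move this line to $\Re s=-\beta$. The second term of \eqref{eq:laplace} then contributes nothing, as we see by closing the contour to the left. With $W(z)=D^{-1}\sum_jz^j$, we obtain
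\[
 I=\int_0^{v_*}J(v)F(v)\,dv,\qquad
 F(v)=\frac1{2\pi i}\int_{\Re s=-\beta}W\Big(\frac{Z(s,v)}{Z_1}\Big)\frac{B(s)}{vR_v(s)}\,ds .
\]

\emph{The contour.} Let $\delta=3/T$, unless $|\ell(v)+3/T-p(s_1)|<1/T$, in which case let $\delta=1/T$. In both cases
\begin{equation}\label{eq:gap}
 |\ell(v)+\delta-p(s_1)|\ge1/T .
\end{equation}
By \eqref{eq:extremal}, we may deform the contour to the boundary $\Gamma_v$ of
\[
 \{s:\Re s\le-\beta,\ p(s)\le\ell(v)+\delta\}.
\]
This boundary consists of an \emph{arc} of the level curve $p=\ell(v)+\delta$ and of parts of the line $\Re s=-\beta$. The arc is empty if $v\notin V$. By \eqref{eq:P} it is a Lipschitz graph over the imaginary axis, and its points satisfy \eqref{eq:size}.

On $\Gamma_v$ we have $|Z/Z_1|\le e^{3/T}$, so $W=O(1)$. We also have $|Z/Z_1|\le CL^A|1-s/K|^{-K}$. Together these give
\begin{equation}\label{eq:Wint}
 \int_{\Gamma_v}|W|\,|ds|=O(L).
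\end{equation}

\emph{Values of $v$ far from $v_1$.} On the arc, Lemma~\ref{lem:slow} and \eqref{eq:taylor} give $1/|R_v|=O(T\log L)$. On the line, \eqref{eq:line} gives $1/|vR_v|=O(v^{-1/6})$. Using $|B|=O(L)$, \eqref{eq:Wint} and $\int_Vdv/v=O(\log L)$, we get
\[
 \int_0^{v_*}|F(v)|\,dv=O(TL^2\log^2L)=O(T^2).
\]
By \eqref{eq:J}, the range $|u|>L^{-1/2}$ contributes $O(T^2e^{-cT/L})$ to $I$. This is $o(v_1/T)$, because $T\ge L^3/2$ and $v_1\ge ce^{-2L}$.

\emph{The main term.} From now on $v=v_1(1+u)$ with $|u|\le L^{-1/2}$. Split $F=F_1+F_2$ according to
\[
 B(s)=\frac{e^{sx_1}G_v(s)}{s-s_1}+\frac{e^{sx_1}\big(G_{v_1}(s)-G_v(s)\big)}{s-s_1},
\]
with both integrals taken along $\Gamma_v$. In $F_1$ the factor $G_v$ cancels, and we can close the contour to the left. If $s_1$ lies to the right of $\Gamma_v$, then $F_1(v)=0$. Otherwise
\[
 F_1(v)=W\Big(\frac{\kappa(v)}{\kappa(v_1)}\Big)\big(e^{s_1x_1}-e^{s_1(x_1-x(v))}\big).
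\]
The first factor is positive. Lemma~\ref{lem:window} and \eqref{eq:size} give $s_1(x_1-x(v))=o(1)$, and $|e^{s_1x_1}|\le1-c$. So the second factor has real part at most $-c$.

If $|u|\le1/T$, then $|\ell(v)-\ell(v_1)|\le1/T$ by \eqref{eq:slope}. In this case $\delta=3/T$, the point $s_1$ lies to the left of $\Gamma_v$, and the first factor is at least $e^{-2}$. Thus for all $|u|\le L^{-1/2}$,
\begin{equation}\label{eq:F1}
 -\Re F_1(v)\ge c\,\mathbf 1_{|u|\le1/T}.
\end{equation}

\emph{The error term.} On $\Gamma_v$ we have $|\Re s|=O(\log L)$, so Lemma~\ref{lem:window} gives
\[
 \big|e^{sx_1}\big(G_{v_1}(s)-G_v(s)\big)\big|=\Big|\int_{v_1}^v\big(e^{sx_1}-e^{s(x_1-x(v'))}\big)\,dv'\Big|\le3v_1|u| .
\]
Hence
\[
 |F_2(v)|\le C|u|\int_{\Gamma_v}\frac{|W|\,|ds|}{|s-s_1|\,|R_v(s)|}.
\]
On the line, $|s-s_1|\ge\beta$ and $|R_v|\ge e^{L/2}$, so by \eqref{eq:Wint} this part of the integral is $o(1)$. On the arc, Lemma~\ref{lem:slow} and \eqref{eq:slope} give $1/|R_v|=O(\sqrt\eta\,T)$.

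Parametrize the arc by $\vartheta=\Im(P(s)-P(s_1))$, so that $Z/Z_1=e^{\delta+i\vartheta}$. By \eqref{eq:P}, \eqref{eq:size} and \eqref{eq:gap},
\[
 |ds|\le|d\vartheta|,\qquad |\vartheta|\le L,\qquad 2|s-s_1|\ge\max(1/T,|\vartheta|).
\]
Summing the geometric series $W$, we find
\[
 \int_{\text{arc}}\frac{|W|\,|ds|}{|s-s_1|}\le C\int_{-L}^L\min\Big(1,\frac1{T|\sin(\vartheta/2)|}\Big)\frac{d\vartheta}{\max(1/T,|\vartheta|)}=O(1).
\]
Indeed, the range $|\vartheta|\le\pi$ contributes $O(1)$, and the rest contributes $O(T^{-1}\log T\log L)$. Therefore
\begin{equation}\label{eq:F2}
 |F_2(v)|\le C\sqrt\eta\,T|u| .
\end{equation}

Combining \eqref{eq:J}, \eqref{eq:F1} and \eqref{eq:F2} gives
\[
 -\Re I\ge v_1\Big(\frac cT-C\sqrt\eta\int_{-\infty}^\infty\frac{T|u|\,du}{(1+T|u|)^4}\Big)-o\Big(\frac{v_1}T\Big)
 \ge\frac{v_1}T\big(c-C\sqrt\eta-o(1)\big).
\]
The lemma follows on fixing $\eta$ small enough.
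\end{proof}

Since $v_1/T\ge e^{-CT}$, Lemmas~\ref{lem:Iupper} and~\ref{lem:Ilower} give
\[
 \Osc\ge e^{-CT}L^{-(1+\epsilon)AT}-e^{-cNT}.
\]
For large $L$ the second term is at most half of the first, and $L\le2\log N$. This proves Proposition~\ref{pro:key}.

\section{Conclusions}\label{sec:conclusions}

For exponentially decaying, piecewise monotone densities, we found how far the error term of \citet{fos16} for the largest agent can be improved as a bound valid for all large $n$. With bounded or exponential weights, only the base $\xi$ can be changed. Over the whole class the exponent can gain a factor of order $\log\log n$ and no more. The best constant is $e^\gamma/\mu$, and only Dickman tails attain it.

Several questions remain. Our general lower bound combines games with different numbers of agents, and so applies to infinitely many $n$. Does it hold for all large $n$? It also concerns the worst quota in a range. What is the best possible exponent for quotas near $\mu n/2$? Finally, we have not treated the smallest agent or the model with normalized weights. Which distributions are optimal there?

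\end{document}
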